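# Dimension-Free Sampling for Stochastic Set Cover and its Equivalence to a Bounded Integrality Gap

Claude

*Autonomous unpublished manuscript*

### Abstract

In 2-stage stochastic set cover, sets are bought first at known prices, and again after a random scenario reveals the elements to be covered, at prices at most $\lambda$ times as large. The distribution is available only through samples. We ask for which set systems $O(\lambda)$ samples suffice, however many sets and elements there are, and show that the deterministic problem decides the answer. Let $\rho$ be the hereditary integrality gap of the system, that is, the worst gap of the set cover LP over all subsets of elements and all weights. For $\epsilon\le\frac12$, we compute from $\lambda(\rho/\epsilon)^{O(\rho)}$ samples a fractional first-stage solution whose expected cost is within a factor $1+\epsilon$ of the LP optimum. Conversely, suppose that a class of set systems admits some constant-factor approximation from $O(\lambda)$ samples, for all weights and distributions, for either the LP or the integer problem. Then $\rho$ is bounded on that class. An exponential dependence on $\rho$ is necessary. Applications include multicut on trees, totally unimodular covering, and covering points by disks.

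## 1 Introduction

A 2-stage stochastic program asks for a decision to be made before the data is known, with the option of correcting it later at a higher price. In the *black-box model*, the algorithm learns about the data only by drawing independent scenarios. Samples are then a resource, and often a scarcer one than time.

Shmoys and Swamy [16] gave a general method for stochastic set cover in this model. It has two parts. The first solves the LP relaxation to within $1+\epsilon$, using a number of samples polynomial in the input size, in $1/\epsilon$, and in the largest ratio $\lambda$ between second- and first-stage prices. The second rounds the solution, losing a factor $2\rho$ if the deterministic problem has integrality gap $\rho$. They also proved that a constant-factor approximation needs $\Omega(\lambda)$ samples, even with one set and one element.

The two parts look unrelated. The first is statistical and ignores the structure of the set system, while the second is polyhedral and ignores the distribution. We ask whether they are in fact related. Does the hypothesis that makes rounding cheap also bring the sample size down to the $\Omega(\lambda)$ lower bound? And can anything else do so?

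**Our Results** The answers are yes and no, respectively. Throughout, $\rho$ is the *hereditary* integrality gap, taken over all subsets of elements and all nonnegative weights. Approximation guarantees are in expectation over the samples and the algorithm's coins.

We show that $\lambda(\rho/\epsilon)^{O(\rho)}$ samples suffice to solve the stochastic LP to within $1+\epsilon$, for $\epsilon\le\frac12$ (Theorem 4.9). The bound does not depend on the number of sets or elements. The distribution is arbitrary, and second-stage prices may depend on the scenario, subject to the bound $\lambda$. The algorithm averages the optimal solutions for random halves of the sample. It runs in time polynomial in the input size, $1/\epsilon$ and the sample size. For multicut on trees, it gives the $(4+\epsilon)$ guarantee of [16] from $\lambda\cdot\mathrm{poly}(1/\epsilon)$ samples.

Our main result is that this is the only way to reach $O(\lambda)$ samples (Theorem 6.3). For any class of set systems, with all weights and distributions allowed, the following are equivalent:

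- $\rho$ is bounded on the class;
- for every fixed $\epsilon$, $O(\lambda)$ samples give a $(1+\epsilon)$-approximation for the LP;
- $O(\lambda)$ samples give some constant-factor approximation for the LP;
- $O(\lambda)$ samples give some constant-factor approximation for the integer problem, with no limit on running time.

The last statement mentions no linear program, yet it is equivalent to a bound on an integrality gap. Bounded VC-dimension is not enough: covering points by disks needs only $O(\lambda)$ samples, but covering them by axis-parallel rectangles does not admit such a bound.

We also give quantitative lower bounds. Fix an approximation ratio, and let $\lambda$ and $\rho$ exceed constants that depend on it. Then *every* set system needs $\Omega(\lambda\log\rho)$ samples for the LP, which is best possible in general (Theorem 6.1 and Remark 6.2). *Some* set systems with gap at most $\rho$ need $\Omega(\lambda\mathrm e^{\rho})$ samples (Theorem 2.2).

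**Related Work** Charikar, Chekuri and Pál [6] and Swamy and Shmoys [18] showed that the sample average approximation (SAA) method works with a number of samples polynomial in the number of sets and in $\lambda$. Stochastic mirror descent [13] has additive error bounds that are logarithmic in the dimension in the $\ell_1$ geometry. Liu and Tong [12] obtain comparable bounds for regularized SAA. Their bounds have no entropy term, but involve norms of solutions and subgradients that can grow with the dimension.

The closest earlier result is the boosted sampling method of Gupta, Pál, Ravi and Sinha [10]. It draws only $\lambda$ samples and gives constant factors for problems such as vertex cover. It needs proportional costs, and strict cost shares that must be constructed for each problem. For set cover, we replace both requirements by the integrality gap, at the price of a constant factor in the sample size. Gupta, Kehne and Levin [9] obtain a logarithmic factor for general set cover from $\lambda$ samples, in a two-stage model with independent requests. We know of no earlier characterization of the set systems for which $O(\lambda)$ samples suffice.

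The algorithm itself is not new. It is a form of Breiman's bagging [4], which has been studied for stochastic programs by Anderson and Nguyen [1] and, in the form of subsample averaging, by Birge [3]. Soloff, Barber and Willett [17] showed that bagging stabilizes any bounded scalar output. We need a vector-valued statement of this kind, with error measured by the cost of a cover.

Lemma 4.6 is a sample compression bound in the sense of Littlestone and Warmuth [19]. Passing to a sparse random subsystem to force a large gap is familiar from lower bounds for $\epsilon$-nets [2]. Pálvölgyi [15] bounds the weighted gap of hereditary families under a coloring hypothesis by sampling power-of-two cost classes separately. The proof of Lemma 4.7 is an argument of the same kind.

Section 2 states the problem and gives a simple hard instance. Sections 3 and 4 describe and analyze the algorithm, and Section 5 applies it. Section 6 proves the converse, and Section 7 lists open questions.

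## 2 An illustrative example: guessing a hidden function

A set system consists of a finite ground set $U$ and a family $\mathcal S$ of $m$ sets whose union is $U$. For $x\in\mathbb R^{\mathcal S}_{\ge0}$, write $x(e)=\sum_{S\ni e}x_S$ for an element $e$, and $x(X)=\sum_{S\in X}x_S$ for a family $X$. For $z\in\mathbb R^U_{\ge0}$, write $z(E)=\sum_{e\in E}z_e$.

The *hereditary integrality gap* $\rho$ is the least number such that, for every $E\subseteq U$ and all weights $w\ge0$, the cheapest cover of $E$ costs at most $\rho$ times the cheapest fractional cover. A set can be forbidden by giving it a very large weight. Duplicating sets does not change $\rho$, since only the cheapest copy matters.

An instance of the stochastic problem has first-stage weights $w$ and a distribution on scenarios. A scenario is a set $A\subseteq U$ together with second-stage weights $0\le w^A\le\lambda w$, where $\lambda\ge1$. As in [16], the LP relaxation is

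$$
OPT=\min_{x\ge0}h(x),\qquad h(x)=w\cdot x+\mathrm E_A\,f_A(x),
$$

$$
f_A(x)=\min\{w^A\cdot r:\ r\ge0,\ r(e)\ge1-x(e)\ \ \forall e\in A\}=\max_{z\in\mathcal Q_A}\sum_e z_e(1-x(e)).
$$

Here $\mathcal Q_A$ consists of the vectors $z\ge0$ supported on $A$ with $z(S)\le w^A_S$ for all $S$. In the *integer problem*, both $x$ and $r$ must be integral.

An algorithm knows the set system, $w$ and $\lambda$. It draws scenarios and returns a first-stage solution. It is an *$\alpha$-approximation* for either problem if, on every instance, its expected cost is at most $\alpha$ times the optimum of that problem.

All our lower bounds come from one construction. A hidden function $\phi:[s]\to[K]$ determines a cheap solution, and each sample reveals at most one value of $\phi$.

**Lemma 2.1** *Let $\lambda\ge K$. For $a\in[s]$ and $b\in[K]$, let $y^{ab}\in\mathbb R^U_{\ge0}$ have support $A_{ab}$, and suppose that*

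$$\sum_b y^{ab}(S)\le w_S\quad\text{for all }a\text{ and }S.$$

*Let $Y$ be the average of the values $y^{ab}(U)$. For $\phi:[s]\to[K]$, let $I_\phi$ be the following instance with second-stage weights $\lambda w$. With probability $K/\lambda$ the scenario is $A_{a,\phi(a)}$ for a uniform $a$, and otherwise it is empty.*

*For a uniformly random $\phi$, any algorithm that draws at most $\lambda s/(2K)$ samples has expected cost at least $KY/2$ on $I_\phi$, even if it may use fractional solutions.*

**Proof :** We may tell the algorithm the pair $(a,\phi(a))$ behind each sample. Each $a$ remains unseen with probability at least $\frac12$. If $a$ is unseen, then $\phi(a)$ is uniform given the algorithm's view. Since $\lambda y^{ab}\in\mathcal Q_{A_{ab}}$, the output $x$ satisfies

$$\frac1K\sum_b f_{A_{ab}}(x)\ge\frac\lambda K\Big(\sum_b y^{ab}(U)-w\cdot x\Big).$$

Use this bound for unseen $a$, and $f\ge0$ for the others. The expected second-stage cost is then at least $KY/2-\mathrm E[w\cdot x]$. Adding the first-stage cost proves the lemma. ∎

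**Theorem 2.2** *Let $\alpha,\rho_0\ge1$, let $K=\lfloor2\alpha\rfloor+1$, and let $\lambda\ge K$. There is a set system with $\rho\le\rho_0$ on which an $\alpha$-approximation, for the LP or the integer problem, needs more than $\frac{\lambda}{2K}\lfloor\mathrm e^{\rho_0-1}\rfloor$ samples.*

**Proof :** Let $s=\lfloor\mathrm e^{\rho_0-1}\rfloor$ and $U=[s]\times[K]$. The sets are the graphs of all functions $[s]\to[K]$, with unit weights. They have size $s$, so $\rho\le1+\ln s\le\rho_0$ by [7]. Let $y^{ab}$ be the unit vector at $(a,b)$, so $Y=1$. Buying the graph of $\phi$ solves $I_\phi$ at cost 1, whereas $KY/2>\alpha$. Now apply Lemma 2.1. ∎

## 3 Averaging over half-samples: algorithm overview

The algorithm is shown in Figure 1. An upper bound on $\rho$ is needed only to choose $N$.

> **HalfAvg$(\epsilon,N)$** [Assume $\epsilon\le\frac12$.]
>
> H1. Set $\gamma=\epsilon/10$ and $R=\lceil m^2\gamma^{-2}\ln(\lambda|U|/\gamma)\rceil$. Draw scenarios $A_1,\dots,A_N$.
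>
> H2. For $l=1,\dots,R$, choose a uniformly random subset $C$ of $[N]$. Let $x^{(l)}$ be the lexicographically smallest minimizer over $[0,1]^m$ of $\ w\cdot x+\frac{2}{N+1}\sum_{i\in C}f_{A_i}(x)$.
>
> H3. Return $\hat x=\frac1{1-2\gamma}\cdot\frac1R\sum_l x^{(l)}$.

Figure 1: The sampling algorithm.

To analyze it, we add a fresh scenario to the sample and encode subsets of the $n=N+1$ scenarios by sign vectors $\sigma$. The solutions that have seen scenario $i$ handle it well. The algorithm has only the solutions that have not seen it. So we must bound the cost of the elements on which these two kinds of solution differ. Below, $\sigma$ is always uniform in $\{\pm1\}^n$.

**Definition 3.1** *Given vectors $x^\sigma\in\mathbb R^{\mathcal S}_{\ge0}$ for $\sigma\in\{\pm1\}^n$, an element $e$ is $\gamma$-influenced by $i$ if*

$$\mathrm E[\min(1,x^\sigma(e))\mid\sigma_i=1]>\mathrm E[x^\sigma(e)\mid\sigma_i=-1]+\gamma .$$

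*A set system is $(\gamma,D)$-stable if the following holds for every $n$, every such family of vectors, and all weights $w\ge0$. If each $z^i\ge0$ is supported on elements $\gamma$-influenced by $i$ and has $z^i(S)\le w_S$ for all $S$, then $\sum_{i=1}^n z^i(U)\le D\cdot\mathrm E[w\cdot x^\sigma]$.*

By duality, this bounds the total cost of fractionally covering the $n$ influenced sets. The point is that $D$ does not depend on $n$. We connect stability to the integrality gap through a second property.

**Definition 3.2** *Let $z\in\mathbb R^U_{\ge0}$, $x\in\mathbb R^{\mathcal S}_{\ge0}$ and $u\in\mathbb R^{\mathcal S}_{>0}$, with $x(e)\le1$ whenever $z_e>0$. Put*

$$\psi(e,T)=\sum_{S\ni e}x_S\,\frac{z(S\cap T)}{u_S}.$$

*A pair $(e,T)$ with $e\in T$ is $c$-loose if $\psi(e,T)\le c$. A set system is $(\epsilon,c)$-clustered if*

$$\sum_{(e,T)\ c\text{-loose}}z_ex_T\le\epsilon\,(z(U)+u\cdot x)$$

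*for all such $z,x,u$, in every system obtained from it by duplicating sets.*

To see the meaning, take $u_S=z(S)$ and $x(e)=1$. Then $\psi(e,T)$ is the probability that a walk from $e$ to a random set containing it, and on to a random element of that set, ends in $T$. In a clustered system, most incidences lie on many 4-cycles.

The analysis has three steps. Stability makes the algorithm work (Section 4.1). Clustering and bounded VC-dimension imply stability (Section 4.2). A bounded gap implies both of these properties (Section 4.3).

## 4 Algorithm details and analysis

### 4.1 Analysis of the algorithm on stable systems

**Lemma 4.1** *Let $\epsilon\le\frac12$ and $\gamma=\epsilon/10$. If the system is $(\gamma,D)$-stable and $N\ge\lambda D/\gamma+1/\gamma^2$, then HalfAvg satisfies $\mathrm E\,h(\hat x)\le(1+\epsilon)OPT$.*

**Proof :** Let $n=N+1$, draw one more scenario $A_n$, and write $f_i=f_{A_i}$. Let $x^*\in[0,1]^m$ minimize $h$, and put $H=w\cdot x^*+\frac1n\sum_if_i(x^*)$. The expectation of $H$ is $OPT$.

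For now, fix the scenarios. Let $x^\sigma$ be the minimizer of step H2 for $C=\{i\in[n]:\sigma_i=1\}$. Comparing $x^\sigma$ with $x^*$ gives

$$w\cdot x^\sigma\le2H,\qquad \mathrm E[w\cdot x^\sigma]+\frac1n\sum_i\mathrm E[f_i(x^\sigma)\mid\sigma_i=1]\le H.\tag1$$

Let $b^i=\mathrm E[x^\sigma\mid\sigma_i=-1]=\mathrm E[(1-\sigma_i)x^\sigma]$. The positive part of $-\frac1n\sum_i\sigma_i$ has mean at most $1/(2\sqrt n)$, so

$$\frac1n\sum_iw\cdot b^i\le\mathrm E[w\cdot x^\sigma]+H/\sqrt n.\tag2$$

Define $\tilde f_A(x)=\max_{z\in\mathcal Q_A}\sum_ez_e(1-\gamma-x(e))$, and let $z^i$ attain $\tilde f_{A_i}(b^i)$. Since $\mathcal Q_{A_i}$ is closed under decreasing coordinates, $f_i(x)\ge\sum_ez^i_e(1-\min(1,x(e)))$ for every $x$. Hence

$$\tilde f_{A_i}(b^i)-\mathrm E[f_i(x^\sigma)\mid\sigma_i=1]\le\sum_ez^i_e\Big(\mathrm E[\min(1,x^\sigma(e))\mid\sigma_i=1]-b^i(e)-\gamma\Big).\tag3$$

Each bracket is at most 1, and is positive only if $e$ is $\gamma$-influenced by $i$. By stability with weights $\lambda w$, the sum of (3) over $i$ is at most $\lambda DH$. Together with (1) and (2), this gives

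$$\frac1n\sum_i\big(w\cdot b^i+\tilde f_{A_i}(b^i)\big)\le(1+2\gamma)H.$$

Now take the expectation over the scenarios. By symmetry, all $n$ terms have the same expectation. So $b=b^n$, which depends only on $A_1,\dots,A_N$, satisfies $\mathrm E[w\cdot b+\tilde f_{A_n}(b)]\le(1+2\gamma)OPT$.

Given the samples, the $x^{(l)}$ are independent with mean $b$, and $x^{(l)}(e)\in[0,m]$. By Hoeffding's inequality, with probability at least $1-\gamma/\lambda$ their average covers every $e$ to the extent at least $b(e)-\gamma$. In that case $f_A(\hat x)\le\tilde f_A(b)/(1-2\gamma)$ for all $A$. In any case,

$$\mathrm E_Af_A(\hat x)\le\mathrm E_Af_A(0)\le\lambda\, w\cdot x^*+\mathrm E_Af_A(x^*)\le\lambda\,OPT.$$

Therefore $\mathrm E\,h(\hat x)\le\big(\frac{1+2\gamma}{1-2\gamma}+\gamma\big)OPT\le(1+\epsilon)OPT$. ∎

### 4.2 Deriving stability from clustering

The VC-dimension of a system is the largest size of a set $E\subseteq U$ all of whose subsets have the form $E\cap S$ with $S\in\mathcal S$. We use the following packing bound.

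**Fact 4.2 (Haussler [11])** *Let $\mathcal S$ have VC-dimension at most $d$, let $\nu$ be a probability measure on $U$, and let $0<\delta\le1$. There is a subfamily of at most $\mathrm e(d+1)(2\mathrm e/\delta)^d$ sets such that every $T\in\mathcal S$ has $\nu(T\triangle T')\le\delta$ for some $T'$ in the subfamily.*

The coverage $x^\sigma(e)$ may be enormous for rare $\sigma$. We first treat elements for which it is well behaved at one scale $\Lambda$.

**Lemma 4.3** *Let the system have VC-dimension at most $d$ and be $(\eta/96,c)$-clustered, where $d\ge1$ and $0<\eta,c\le\frac12$. Put $Q=16/(\eta c)$ and $\Gamma=\mathrm e(d+1)(32\mathrm e/(\eta c^2))^d$. Let $\Lambda\ge1$ and $U_\sigma=\{e:x^\sigma(e)\le\Lambda\}$. Suppose that $z^i\ge0$ and $z^i(S)\le w_S$ for all $i$ and $S$, and that whenever $z^i_e>0$,*

*(i) $\mathrm E[x^\sigma(e)\mathbf 1_{e\in U_\sigma}]\le1$,*

*(ii) $\Pr[e\notin U_\sigma]\le1/(\Lambda Q)$,*

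*(iii) $\mathrm E[\sigma_ix^\sigma(e)\mathbf 1_{e\in U_\sigma}]\ge\eta$.*

*Then $\sum_iz^i(U)\le36\ln(\Lambda\Gamma)\,(\eta c)^{-2}\,\mathrm E[w\cdot x^\sigma]$.*

**Proof :** Let $z=\sum_iz^i$, and consider only elements in its support. A *piece* is a pair $(S,\tau)$ with $\tau\in\{\pm1\}^n$ and $z(S\cap U_\tau)>0$. We identify it with the set $P=S\cap U_\tau$. Give it the rate $a_P=2^{-n}x^\tau_S$, the weight $w_P=w_S$, and the probability measure $\pi_P(E)=z(P\cap E)/z(P)$. By (i), $\sum_{P\ni e}a_P\le1$, so

$$\sum_Pa_Pz(P)\le z(U),\qquad\sum_Pa_Pw_P\le\mathrm E[w\cdot x^\sigma].\tag4$$

Define

$$\psi_\tau(e,T)=\sum_{S:\,e\in S\cap U_\tau}x^\tau_S\,\pi_{(S,\tau)}(T),\qquad\bar\psi(e,T)=\mathrm E_\tau\psi_\tau(e,T)=\sum_{P\ni e}a_P\pi_P(T).$$

Note that $0\le\psi_\tau\le\Lambda$. The proof has three parts. We discard the incidences with small $\bar\psi$, distribute the others among the pieces, and show that the signs $\sigma_i$ nearly cancel within each piece.

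*Discarding incidences.* We claim that

$$\beta:=\sum_ez_e\,\mathrm E\Big[\mathbf 1_{e\in U_\sigma}\sum_{T\ni e:\ \bar\psi(e,T)\le c}x^\sigma_T\Big]\le\frac\eta4z(U).\tag5$$

Draw $J=\lceil\Lambda/c\rceil$ independent sign vectors $\tau_1,\dots,\tau_J$. For each $S$ and $l$, make a copy of $S$ with $x$-value $x^{\tau_l}_S/(5J)$ and $u$-value $z(S\cap U_{\tau_l})$. If the latter is zero, use $x=0$ and $u=1$ instead. Let $z'$ be the restriction of $z$ to those $e\in\bigcap_lU_{\tau_l}$ with $\sum_lx^{\tau_l}(e)\le5J$.

The triple $(z',x,u)$ is as in Definition 3.2, and $\mathrm E[u\cdot x]\le z(U)/5$ by (i). On the support of $z'$, its function $\psi$ is at most $\frac1{5J}\sum_l\psi_{\tau_l}$.

Fix $l$ and $\tau_l$, and a pair $e\in T$ with $e\in U_{\tau_l}$ and $\bar\psi(e,T)\le c$. By (ii), (i) and Markov's inequality, each of the following fails with probability at most $\frac14$:

$$e\in\bigcap_{l'\ne l}U_{\tau_{l'}},\qquad\sum_{l'\ne l}x^{\tau_{l'}}(e)\mathbf 1_{e\in U_{\tau_{l'}}}\le4J,\qquad\sum_{l'\ne l}\psi_{\tau_{l'}}(e,T)\le4Jc.$$

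If all three hold then, since $\Lambda\le cJ$, we have $z'_e=z_e$ and $\psi(e,T)\le c$. So the expected total of $z'_ex_T$ over the $c$-loose pairs is at least $\beta/20$. By clustering it is at most $\frac\eta{96}\cdot\frac65z(U)$. This proves (5).

*Distributing among pieces.* Let $g_T(e)=\mathbf 1_{e\in T}/\max(\bar\psi(e,T),c)$. The difference $\mathbf 1_{e\in T}-\bar\psi(e,T)g_T(e)$ lies in $[0,1]$, and vanishes unless $e\in T$ and $\bar\psi(e,T)\le c$. Multiply (iii) by $z^i_e$, sum over $i$ and $e$, and use (5). This gives

$$\frac{3\eta}4z(U)\le\sum_Pa_P\,\mathrm E\Big[\sum_Tx^\sigma_T\,\pi_P(T)\,Y_{P,T}\Big],\qquad Y_{P,T}=\sum_i\sigma_i\sum_{e\in P\cap U_\sigma}z^i_e\,g_T(e).\tag6$$

Fix $P$, and put

$$\delta_\sigma=\pi_P(U\setminus U_\sigma),\qquad\mu_\sigma=\sum_Tx^\sigma_T\pi_P(T\cap U_\sigma),\qquad M_\sigma=\max\Big(0,\max_T\sum_i\sigma_i\sum_{e\in P}z^i_eg_T(e)\Big).$$

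We have $\mu_\sigma\le\Lambda$, $\mathrm E\mu_\sigma\le1$ and $\mathrm E\delta_\sigma\le1/(\Lambda Q)$. Since $g_T\le1/c$, there are two bounds on $Y_{P,T}$:

$$Y_{P,T}\le M_\sigma+z(P)\delta_\sigma/c,\qquad Y_{P,T}\le z(P)\pi_P(T\cap U_\sigma)/c.$$

Write $\pi_P(T)=\pi_P(T\cap U_\sigma)+\pi_P(T\setminus U_\sigma)$, where the last term is at most $\delta_\sigma$. Use the first bound with the first term, and the second bound with the second term. The expectation in (6) is then at most

$$\mathrm E\big[\mu_\sigma(M_\sigma+2z(P)\delta_\sigma/c)\big]\le\mathrm E[\mu_\sigma M_\sigma]+\frac\eta8z(P).\tag7$$

*Cancellation within a piece.* The measure $\nu=\pi_P+\sum_e\pi_P(\{e\})\sum_{P'\ni e}a_{P'}\pi_{P'}$ has total mass between 1 and 2. Since

$$|g_T(e)-g_{T'}(e)|\le\frac{\mathbf 1_{e\in T\triangle T'}}c+\frac{|\bar\psi(e,T)-\bar\psi(e,T')|}{c^2},$$

we get $\sum_e\pi_P(\{e\})|g_T(e)-g_{T'}(e)|\le\nu(T\triangle T')/c^2$. By Fact 4.2, there are at most $\Gamma$ sets such that every $T$ has $\nu(T\triangle T')\le\eta c^2/8$ for one of them. Thus $M_\sigma\le\frac\eta8z(P)+M'_\sigma$, where $M'_\sigma$ is the maximum over these sets only.

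Each sum in $M'_\sigma$ has the form $\sum_i\sigma_i\xi_i$, where the $\xi_i$ do not depend on $\sigma$ and

$$\sum_i\xi_i^2\le\sum_iz^i(P)^2/c^2\le w_Pz(P)/c^2=:s^2.$$

Put $L=\ln(\Lambda\Gamma)\ge1$ and $t=s\sqrt{2L}$. By Hoeffding's inequality,

$$\mathrm E[\mu_\sigma M'_\sigma]\le t+\Lambda\,\mathrm E(M'_\sigma-t)_+\le t+\Lambda\Gamma\int_t^\infty\mathrm e^{-y^2/(2s^2)}dy\le3s\sqrt L .$$

So (7) is at most $\frac\eta4z(P)+\frac3c\sqrt{Lw_Pz(P)}$. Substituting in (6), and using (4) and Cauchy–Schwarz, we obtain

$$\frac\eta2z(U)\le\frac3c\sqrt{L\cdot\mathrm E[w\cdot x^\sigma]\cdot z(U)},$$

which is the claim. ∎

**Lemma 4.4** *Let $d\ge1$ and $0<\gamma,c\le\frac12$. A $(\gamma/768,c)$-clustered system of VC-dimension at most $d$ is $(\gamma,D)$-stable with $D=O(d/(\gamma c)^5)$.*

**Proof :** Take $\eta=\gamma/8$, and $Q$ and $\Gamma$ as in Lemma 4.3. We assign a scale to each influenced element. Let $e$ be $\gamma$-influenced by $i$, let $X=x^\sigma(e)$, and put $m_k=\mathrm E\min(X,2^k)$ for $k\ge0$. Then $m_0\ge\gamma/2$.

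Let $k\ge0$ be least such that $2^k\Pr[X>2^k]\le m_k/Q$. For $1\le j<k$ we have $m_j-m_{j-1}\ge2^{j-1}\Pr[X>2^j]\ge m_{j-1}/(2Q)$. Hence

$$m_k\ge\frac\gamma2\Big(1+\frac1{2Q}\Big)^{k-1}.\tag8$$

Let $t$ be the power of two with $m_k\le t<2m_k$, and call $(k,t)$ the class of $e$. Put $\Lambda=2^k/t$, so that $1\le\Lambda\le2^{k+1}/\gamma$.

We check the conditions of Lemma 4.3 for the vectors $x^\sigma/t$. Conditions (i) and (ii) follow from the choice of $t$ and $k$. For (iii), let $a_+$ and $a_-$ be the means of $\min(X,2^k)$ given $\sigma_i=1$ and given $\sigma_i=-1$. As $e$ is influenced, $a_-<1$ and $a_+-a_-\ge\gamma$. Therefore

$$\mathrm E[\sigma_i\min(X,2^k)]=\frac{a_+-a_-}{a_++a_-}\,m_k\ge\frac\gamma3m_k.$$

Dropping the event $X>2^k$ changes this by at most $m_k/Q\le\gamma m_k/12$. Dividing by $t$ gives (iii).

By Lemma 4.3, class $(k,t)$ contributes at most $36\ln(2^{k+1}\Gamma/\gamma)(\eta c)^{-2}t^{-1}\,\mathrm E[w\cdot x^\sigma]$ to $\sum_iz^i(U)$. By (8), the sum of $t^{-1}$ over the classes with a given $k$ is at most $\frac4\gamma(1+\frac1{2Q})^{1-k}$. Summing over $k$ gives

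$$D=O\big(\gamma^{-3}c^{-2}(Q^2+Q\ln(\Gamma/\gamma))\big)=O(d/(\gamma c)^5).\qquad∎$$

### 4.3 Deriving clustering from the integrality gap

A family is *$p$-random* if it contains each set $S$ independently with probability $p_S$. We first show that in a system that is not clustered, random families realize every pattern of incidences. This lemma is used again in Section 6.

**Lemma 4.5** *Let $0<\epsilon\le1$, let $M$ be a positive integer, and put $c(\epsilon,M)=\frac\epsilon8(\frac\epsilon{4M})^{2M}$. Suppose that the system is not $(\epsilon,c(\epsilon,M))$-clustered. Then, after duplicating sets, there are $\zeta>0$, probabilities $p_S$, and weights $v_S\in\{2^j:j\in\mathbb Z\}$ with $p\cdot v\le5\zeta$ and the following property.*

*Let $V_1,\dots,V_M$ be independent $p$-random families. For every nonempty $\Phi\subseteq[M]$ there is a vector $y^\Phi\in\mathbb R^U_{\ge0}$, determined by these families, such that:*

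*(a) $\mathrm E\,y^\Phi(U)\ge\zeta/8$;*

*(b) $y^\Phi(S)\le v_S$ for every $S\in\bigcup_jV_j$;*

*(c) each element in the support of $y^\Phi$ lies in exactly one set of $V_j$ for each $j\in\Phi$, these sets are distinct, and it lies in no set of $V_j$ for $j\notin\Phi$.*

**Proof :** Let $c=c(\epsilon,M)$, and take $z,x,u$ violating Definition 3.2. Splitting a set into copies that share its $x$-value and keep its $u$-value preserves the violation. So we may assume that all $x_S$ are as small as we wish.

Let $G(e)$ be the family of sets $T$ for which $(e,T)$ is $c$-loose. Let $E=\{e:z_e>0,\ x(G(e))\ge\epsilon/2\}$ and $\zeta=z(E)$. The violation gives $\epsilon(z(U)+u\cdot x)<\zeta+\epsilon z(U)/2$, so $\epsilon\,u\cdot x<\zeta$. All sums over elements below are over $E$. Put

$$p_S=\frac{x_S}{2M},\qquad\mu_e=p(G(e))\in\Big[\frac\epsilon{4M},\frac1{2M}\Big],\qquad\ell_S=\sum_{e:\,S\in G(e)}\frac{z_e}{\mu_e}.$$

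Then $p\cdot\ell=\zeta$. Let $v_S$ be $2\ell_S+\epsilon u_S$ rounded up to a power of two. This gives $p\cdot v\le5\zeta$.

Fix $\Phi$ and let $k=|\Phi|$. Call $e\in E$ *matched* if it satisfies (c) and all $k$ of its sets belong to $G(e)$. The sum of $\prod_jp_{S_j}$ over ordered $k$-tuples of distinct sets in $G(e)$ is at least $\mu_e^k/2$, provided the splitting is fine enough. Given that $S_j\in V_j$ for all $j\in\Phi$, with probability at least $1-M\,p(e)\ge\frac12$ no other member of any of the $M$ families contains $e$. So $e$ is matched with probability at least $\mu_e^k/4$.

Set $y_e=z_e\mu_e^{-k}$ if $e$ is matched, and $y_e=0$ otherwise. Then $\mathrm E\,y(U)\ge\zeta/4$. It remains to enforce (b). For $j\in\Phi$, let

$$L_{S,j}=\sum_{e:\,S\in G(e)}z_e\mu_e^{-k}\prod_{j'\in\Phi\setminus\{j\}}|V_{j'}\cap G(e)|.$$

This variable is independent of $V_j$ and has mean $\ell_S$. If $S\in V_j$, then $y(S)\le L_{S,j}$.

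The products for two elements $e$ and $e'$ have covariance $(\mu_e\mu_{e'}+\kappa)^{k-1}-(\mu_e\mu_{e'})^{k-1}$, where $0\le\kappa\le p(G(e)\cap G(e'))\le\frac12$. This is at most $M\,p(G(e)\cap G(e'))$. With $q=(\epsilon/4M)^M$, it follows that

$$\mathrm{Var}\,L_{S,j}\le\frac M{q^2}\sum_{e:\,S\in G(e)}z_e\sum_{T\in G(e)}p_T\,z(S\cap T).$$

Obtain $y^\Phi$ by setting $y$ to zero on every $S\in V_j$ with $j\in\Phi$ and $L_{S,j}>v_S$. Then (b) and (c) hold. If $L>v_S\ge2\ell_S$, then $L\le4(L-\ell_S)^2/v_S$. So the expected loss is at most

$$\sum_{j\in\Phi}\sum_Sp_S\frac{4\,\mathrm{Var}\,L_{S,j}}{\epsilon u_S}\le\frac{4M^2}{\epsilon q^2}\sum_ez_e\sum_{T\in G(e)}p_T\frac{\psi(e,T)}{2M}\le\frac{c\,\zeta}{\epsilon q^2}=\frac\zeta8.$$

This proves (a). ∎

The next lemma says that a small subset chosen from a random sample reveals little about the sample.

**Lemma 4.6** *Let $W$ and $W'$ be independent $p$-random subsets of a finite set $\mathcal G$, and let $\mathcal P$ be a finite set disjoint from $\mathcal G$. For each $Z\subseteq\mathcal G\cup\mathcal P$, let $\varphi_Z:2^{\mathcal G}\to\mathbb R$ be a function that increases by an amount in $[0,1]$ when one item is added to its argument. If $Z=Z(W)\subseteq W\cup\mathcal P$ is any function of $W$, then for $0<t<1$,*

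$$\mathrm E\,\varphi_Z(W')-\mathrm E\,\varphi_Z(W)\le t\,(2\,\mathrm E|W|+|\mathcal P|)+\frac{2\ln(1/t)}t\,\mathrm E|Z|.$$

**Proof :** For a fixed $Z$, let $\Delta_Z(W)=\mathrm E\,\varphi_Z(W')-\varphi_Z(W)$. Exposing the items one at a time writes $\Delta_Z$ as a sum of terms $\theta_S(p_S-\mathbf 1_{S\in W})$, where $\theta_S\in[0,1]$ depends only on earlier items. Each term has conditional moment generating function at most $\exp(p_S(t\theta_S+\mathrm e^{-t\theta_S}-1))\le\exp(p_St^2/2)$. So $\mathrm E\,\mathrm e^{t\Delta_Z}\le\exp(t^2\mathrm E|W|/2)$.

Since $\Delta_Z$ is decreasing in $W$, the same bound holds conditional on $Z\cap\mathcal G\subseteq W$. Summing over all possible values of $Z(W)$,

$$\mathrm E\big[t^{2|Z(W)|}\mathrm e^{t\Delta_{Z(W)}(W)}\big]\le\mathrm e^{t^2\mathrm E|W|/2}\sum_Zt^{2|Z|}\prod_{S\in Z\cap\mathcal G}p_S\le\exp\big(t^2(2\,\mathrm E|W|+|\mathcal P|)\big).$$

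Jensen's inequality completes the proof. ∎

**Lemma 4.7** *Let $0<\epsilon\le1$ and $r=\lceil4\cdot10^6\rho\rceil$. A system with hereditary gap $\rho$ is $(\epsilon,c(\epsilon,4r))$-clustered.*

**Proof :** Suppose not, and apply Lemma 4.5 with $M=4r$ and $\Phi=[2r]$. Let $W'=\bigcup_{j\le2r}V_j$ and $W=\bigcup_{j>2r}V_j$. These are independent random families with the same product distribution, and $\mathrm E\,v(W)\le10r\zeta$. For families $X$ and $X'$, define

$$F(X,X')=\sup\Big\{\sum_{S\in X'}\min(v_S,y(S))-r\,y(U):\ y\ge0,\ y=0\text{ on }\textstyle\bigcup X\Big\}.$$

The function $F$ is decreasing in $X$, and adding a set $S$ to $X'$ increases it by an amount in $[0,v_S]$. The vector $y^\Phi$ vanishes on $\bigcup W$, and each element of its support lies in exactly $2r$ sets of $W'$. Hence

$$\mathrm E\,F(W,W')\ge r\,\mathrm E\,y^\Phi(U)\ge r\zeta/8.\tag9$$

We now use the gap to contradict (9). Giving the value $1/r$ to each set of $W$ fractionally covers the elements that lie in at least $r$ sets of $W$. So these elements have a cover $Z=Z(W)\subseteq W$ with $v(Z)\le\rho\,v(W)/r$. It satisfies $F(Z,W)=0$.

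We pass from $F(W,W')$ to $F(Z,W)$ one weight class at a time. Let $\omega_1>\dots>\omega_J$ be the distinct values of $v$. For a family $X$, let $X_j$ be its members of weight $\omega_j$, and define $X_{<j}$, $X_{\le j}$ and $X_{>j}$ accordingly. Put

$$H_j=\mathrm E\,F(Z_{\le j}\cup W_{>j},\ W_{\le j}\cup W'_{>j}),$$

so that $H_0=\mathrm E\,F(W,W')$ and $H_J=0$. Since $Z_j\subseteq W_j$,

$$H_{j-1}\le\mathrm E\,F(Z_{\le j}\cup W_{>j},\ W_{<j}\cup W'_j\cup W'_{>j}).$$

The right side differs from $H_j$ only in having $W'_j$ in place of $W_j$. Condition on $W_{<j}$, $W_{>j}$ and $W'_{>j}$. Apply Lemma 4.6 to $F/\omega_j$, with $\mathcal G=\mathcal S_j$, with $\mathcal P=W_{<j}$, and with $Z_{\le j}$ as the chosen subset. This gives

$$H_{j-1}-H_j\le\omega_j\Big(t\,(2\,\mathrm E|W_j|+\mathrm E|W_{<j}|)+\frac{2\ln(1/t)}t\,\mathrm E|Z_{\le j}|\Big).$$

The weights are powers of two, so $\sum_{j>l}\omega_j\le\omega_l$. Summing over $j$ and taking $t=1/600$, we get

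$$\mathrm E\,F(W,W')\le\Big(3t+\frac{4\rho\ln(1/t)}{tr}\Big)\mathrm E\,v(W)\le\frac{\mathrm E\,v(W)}{100}\le\frac{r\zeta}{10}.$$

This contradicts (9). ∎

**Claim 4.8** *A system with hereditary gap $\rho$ has VC-dimension $d<2^{2\rho+1}$.*

**Proof :** We use the standard gap example. Let $k=\lfloor\log_2(d+1)\rfloor$, and identify $2^k-1$ shattered elements with the nonzero vectors of $\mathbb F_2^k$. For each nonzero linear form, choose a set containing exactly those vectors on which the form is 1. Give these sets unit weight and forbid the others. The value $2^{1-k}$ on each is a fractional cover of cost less than 2. Fewer than $k$ forms have a common nonzero root, so a cover needs $k$ sets. Thus $k\le2\rho$. ∎

**Theorem 4.9** *Let $0<\epsilon\le\frac12$, and let the set system have hereditary integrality gap at most $\rho$. With $N=\lambda(\rho/\epsilon)^{O(\rho)}$ samples, HalfAvg returns $\hat x$ with $\mathrm E\,h(\hat x)\le(1+\epsilon)OPT$. Its running time is polynomial in the input size, $1/\epsilon$ and $N$.*

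**Proof :** Let $\gamma=\epsilon/10$. By Lemma 4.7, the system is $(\gamma/768,c)$-clustered with $1/c=(\rho/\epsilon)^{O(\rho)}$. By Claim 4.8 and Lemma 4.4, it is $(\gamma,D)$-stable with $D=(\rho/\epsilon)^{O(\rho)}$. Now apply Lemma 4.1. Step H2 solves polynomially many explicit linear programs. ∎

## 5 Applications

We combine Theorem 4.9 with the rounding of Shmoys and Swamy [16, Theorem 2.1], which we recall. Given $x$, cover the elements with $x(e)\ge\frac12$ in the first stage, at cost at most $2\rho\,w\cdot x$. In scenario $A$, twice the optimal fractional recourse covers the remaining elements, so they can be covered at cost at most $2\rho f_A(x)$. Applying Theorem 4.9 with accuracy $\epsilon/(2\rho)$ gives the following.

**Corollary 5.1** *If the hereditary gap is at most $\rho$ and $0<\epsilon\le\frac12$, then the integer problem has a $(2\rho+\epsilon)$-approximation that uses $\lambda(\rho/\epsilon)^{O(\rho)}$ samples. If the deterministic LP can be rounded within $\rho$ in polynomial time, then the running time is polynomial in the input size, $1/\epsilon$ and the sample size.*

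**Multicut on trees.** The elements are paths in a tree, and each edge covers the paths through it. Garg, Vazirani and Yannakakis [8] give a factor-2 algorithm relative to the LP, for all path families and weights. We obtain a $(4+\epsilon)$-approximation from $\lambda\cdot\mathrm{poly}(1/\epsilon)$ samples, whatever the size of the tree.

**Totally unimodular covering.** If the incidence matrix is totally unimodular, then $\rho=1$. We obtain a $(2+\epsilon)$-approximation from $\lambda\cdot\mathrm{poly}(1/\epsilon)$ samples.

**Covering points by disks.** Chan, Grant, Könemann and Sharpe [5] round the weighted LP for disks in the plane within a constant factor. We obtain a constant-factor approximation from $O(\lambda)$ samples.

## 6 The dependence of the sample size on $\rho$

We now show that a large gap always forces a large sample. The idea is that in such a system, buying many random families of sets still leaves an expensive residual problem. This leaves room to hide a function.

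**Theorem 6.1** *Let $\alpha\ge1$, let $K=\lfloor128\alpha\rfloor+1$, and let $\lambda\ge K$. On every set system with hereditary gap $\rho$, an $\alpha$-approximation for the LP needs at least $\frac\lambda{2K}\big\lfloor\frac{\ln\rho}{3\ln K}\big\rfloor$ samples. This holds even if $w^A=\lambda w$ in all scenarios.*

**Proof :** Let $s=\lfloor\ln\rho/(3\ln K)\rfloor$, which we may assume is positive. Put $M=K^s$ and $k=8\ln(8M^2)$. Since $M\ge129$, we have $36kM\le M^3\le\rho$.

Choose $E$ and $w$ such that an optimal fractional cover $x$ of $E$ has cost $B>0$, and every integer cover costs at least $\frac34\rho B$. For any family $X$ with $w(X)\le\rho B/4$, the elements of $E$ missed by $X$ then have fractional covering cost at least $B/2$. Otherwise $X$ could be extended to a cover cheaper than $\frac34\rho B$.

Let $X_0=\{S:x_S>1/(kM)\}$, so $w(X_0)\le kMB$. Use the $M$ functions $\phi:[s]\to[K]$ as colors. Independently give each set outside $X_0$ at most one color, each color having probability $kx_S$. Let $V_\phi$ be the family of sets with color $\phi$. With probability at least $\frac78$,

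$$\sum_\phi w(V_\phi)\le8kMB.\tag{10}$$

Let $X_{ab}=X_0\cup\bigcup_{\phi(a)\ne b}V_\phi$. Let $z^{ab}$, a function of $X_{ab}$, be an optimal dual solution for the elements of $E$ that $X_{ab}$ misses. Its value is at most $B$. If (10) holds, then $w(X_{ab})\le9kMB\le\rho B/4$, so its value is at least $B/2$.

Condition on $X_{ab}$, and take $\phi$ with $\phi(a)=b$. Each set outside $X_{ab}$ independently has color $\phi$ with probability at least $kx_S$. By the Chernoff bound, an element in the support of $z^{ab}$ lies in fewer than $k/2$ sets of $V_\phi$ with probability at most $\mathrm e^{-k/8}=1/(8M^2)$. Obtain $y^{ab}$ by setting $z^{ab}$ to zero on the elements for which this happens for some such $\phi$.

There are $sK\le M$ pairs $(a,b)$, so the total expected loss is at most $B/8$. By Markov's inequality, some coloring satisfies (10) and has total loss at most $B/4$. Fix this coloring. Then $y^{ab}(U)\ge B/4$ for all $a$ and $b$.

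A set of color $\phi$ has $y^{ab}(S)=0$ unless $b=\phi(a)$. So the hypothesis of Lemma 2.1 holds once we multiply the weights of all uncolored sets by $K$. The value $2/k$ on each set of $V_\phi$ covers every scenario of $I_\phi$. By (10), the average optimum of the instances $I_\phi$ is therefore at most $16B$. An algorithm with at most $\lambda s/(2K)$ samples pays on average at least $KB/8>16\alpha B$. ∎

**Remark 6.2** The logarithm in Theorem 6.1 cannot be improved for all systems. To see this, we first recover for HalfAvg the logarithmic rate familiar from mirror descent.

In (3) we may take $z^i_e=0$ when $b^i(e)>1$. On the remaining elements the bracket is at most $2\,\mathrm E[\xi_ix^\sigma(e)]$, where $\xi_i=1$ if $\sigma_i=1$ and $\xi_i=-1-\gamma$ otherwise. By Hoeffding's lemma, $\mathrm E\exp(4\gamma\xi_i\theta/9)\le1$ for $\theta\in[0,1]$. Hence

$$\mathrm E\max_{S:\,w_S>0}\Big(\sum_i\frac{\xi_iz^i(S)}{\lambda w_S}\Big)_+\le\frac{9\ln(m+1)}{4\gamma}.$$

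Since $w\cdot x^\sigma\le2H$, the sum of (3) over $i$ is at most $9\lambda H\ln(m+1)/\gamma$. So $O(\lambda\epsilon^{-2}\ln(m+1))$ samples suffice on any system.

Now take $m$ even, and create one element for each half of $\mathcal S$, lying in exactly the sets of that half. With unit weights, the fractional and integer optima are $2$ and $m/2+1$. So $\rho\ge m/4$, and $O(\lambda\log\rho)$ samples suffice for fixed $\epsilon$.

Theorem 6.1 compares the algorithm with the LP optimum, so it says nothing about the integer problem. For that problem we return to Lemma 4.5, whose random families are integer covers.

**Theorem 6.3** *For any class $\mathcal C$ of set systems, the following are equivalent. In (b)–(d), the guarantee is required for every system in $\mathcal C$ and every $\lambda\ge1$, and running time is not restricted.*

*(a) The hereditary integrality gap is bounded on $\mathcal C$.*

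*(b) For every $\epsilon>0$ there is a constant $C$ such that the LP has a $(1+\epsilon)$-approximation using $C\lambda$ samples.*

*(c) There are constants $\alpha$ and $C$ such that the LP has an $\alpha$-approximation using $C\lambda$ samples.*

*(d) There are constants $\alpha$ and $C$ such that the integer problem has an $\alpha$-approximation using $C\lambda$ samples.*

**Proof :** Corollary 5.1 shows that (a) implies (d). Clearly (b) implies (c), and (c) implies (a) by Theorem 6.1. It remains to show that (d) implies (b).

Assume (d), with $\alpha,C\ge1$. Put $K=\lambda=\lfloor82\alpha\rfloor+1$, $s=\lceil2KC\rceil$ and $M=K^s$. Then $C\lambda\le\lambda s/(2K)$, so Lemma 2.1 applies to the algorithm in (d). We show that every system in $\mathcal C$ has VC-dimension less than $sK$, and is $(\epsilon,c(\epsilon,M))$-clustered for every $\epsilon\in(0,1]$. Lemmas 4.4 and 4.1 then give (b).

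Suppose that $sK$ elements are shattered, and label them by $[s]\times[K]$. For each $\phi$, choose a set whose trace on these elements is the graph of $\phi$. Give these sets weight 1 and all others weight $K$. With unit vectors $y^{ab}$, Lemma 2.1 gives $K/2\le\alpha$, a contradiction.

Now suppose that the system is not $(\epsilon,c(\epsilon,M))$-clustered. Apply Lemma 4.5, indexing the $M$ random families by the functions $\phi:[s]\to[K]$. Let $y^{ab}=y^\Phi$ for $\Phi=\{\phi:\phi(a)=b\}$. Let $Y$ be the average of $y^{ab}(U)$, and let $\bar v$ be the average of $v(V_\phi)$. We have $\mathrm EY\ge\zeta/8$ and $\mathrm E\bar v\le5\zeta$. So some outcome has $\bar v<41Y$, and we fix it.

Give weight $v_S$ to the sets in $\bigcup_\phi V_\phi$, and a sufficiently large weight to all others. If $S\in V_\phi$, then by part (c) of Lemma 4.5, $y^{ab}(S)=0$ unless $b=\phi(a)$. With part (b), this gives the hypothesis of Lemma 2.1. The hypothesis remains true if we undo the duplication by keeping the cheapest copy of each set.

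Again by part (c), $V_\phi$ is an integer cover of every scenario of $I_\phi$. So the average integer optimum is at most $\bar v$. Lemma 2.1 gives $KY/2\le\alpha\bar v<41\alpha Y$, contradicting the choice of $K$. ∎

Systems of points and axis-parallel rectangles in the plane have VC-dimension at most 4. Pach and Tardos [14] showed that, for suitable families of rectangles, covering the points that lie in a $\delta$ fraction of them requires $\Omega(\frac1\delta\log\frac1\delta)$ rectangles. Those points have a fractional cover of size $1/\delta$, so the gap is unbounded. Hence, in contrast to disks, rectangles admit no constant-factor approximation from $O(\lambda)$ samples.

## 7 Conclusions and discussion

For stochastic set cover with arbitrary weights, a bounded integrality gap is exactly the condition under which the sample size can be linear in $\lambda$ and independent of the size of the system. The hypothesis that Shmoys and Swamy use for rounding thus also governs sampling.

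The quantitative picture is incomplete. For a fixed accuracy, the worst-case sample size lies between $\lambda2^{\Omega(\rho)}$ and $\lambda2^{O(\rho\log\rho)}$. The constant in our exponent is very large, so Theorem 4.9 should be read as an asymptotic statement. We do not know whether $\lambda2^{O(\rho)}/\epsilon^2$ samples suffice. For the integer problem, our converse is qualitative, and it would be useful to have an explicit bound like that of Theorem 6.1. Finally, one can ask whether a similar characterization holds for covering with multiplicities or for facility location.

## References

[1] E. Anderson and H. Nguyen. When can we improve on sample average approximation for stochastic optimization? arXiv:1907.08334, 2019.

[2] J. Balogh and J. Solymosi. On the number of points in general position in the plane. *Discrete Analysis*, 2018:16.

[3] J. R. Birge. Uses of sub-sample estimates to reduce errors in stochastic optimization models. arXiv:2310.07052, 2023.

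[4] L. Breiman. Bagging predictors. *Machine Learning*, 24:123–140, 1996.

[5] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *Proceedings of SODA*, 2012.

[6] M. Charikar, C. Chekuri, and M. Pál. Sampling bounds for stochastic optimization. In *Proceedings of APPROX-RANDOM*, 2005.

[7] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4:233–235, 1979.

[8] N. Garg, V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18:3–20, 1997.

[9] A. Gupta, G. Kehne, and R. Levin. Set covering with our eyes wide shut. In *Proceedings of SODA*, 2024. arXiv:2304.02063.

[10] A. Gupta, M. Pál, R. Ravi, and A. Sinha. Boosted sampling: approximation algorithms for stochastic optimization. In *Proceedings of STOC*, pages 417–426, 2004.

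[11] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

[12] H. Liu and J. Tong. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664, 2024.

[13] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19:1574–1609, 2009.

[14] J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *Journal of the AMS*, 26:645–658, 2013.

[15] D. Pálvölgyi. Note on polychromatic coloring of hereditary hypergraph families III. arXiv:2611.28664, 2026.

[16] D. B. Shmoys and C. Swamy. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *Journal of the ACM*, 53:978–1012, 2006.

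[17] J. A. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25, 2024.

[18] C. Swamy and D. B. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM Journal on Computing*, 41:975–1004, 2012.

[19] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.
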